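# The least possible bias after variable selection in ultra-high dimensional regression models

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting variables and then refitting by least squares (SSLS) is known to give an exponentially small bias when the nonzero coefficients are large. This paper determines how small the bias of any estimator can be in that situation.

Consider a Gaussian linear model with $p>n$ in which every nonzero coefficient is at least $a$ oracle standard errors from zero, where $a^2\gg\log p$. Under a sparse eigenvalue condition, we prove that the minimax bias among estimators of polynomially bounded risk is $\exp\{-(\pi^2/8+o(1))a^2\}$. This is far below the worst-case probability of selecting a wrong model, which is at least $\exp\{-(1/8+o(1))a^2\}$. The optimum is attained by a uniformly negligible correction of SSLS, which keeps the oracle mean squared error.

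The correction depends on $a$. Without knowledge of $a$, the best exponent drops from $\pi^2/8$ to exactly $1/2$. We attain it by a resampling algorithm that runs the selector fewer than three times on average.

**Keywords:** SSLS; Bias; Variable selection; Oracle property; Minimax exponent.

## 1 Introduction

When there are more predictors than observations, regression coefficients have to be regularized, and regularization creates bias. Bias matters separately from mean squared error (MSE), because averaging over repeated studies does not remove it.

We work with the model
$$y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1}$$
where $X$ is a fixed $n\times p$ matrix, $\sigma$ is known, and the support $S$ of $\beta$ has at most $k$ elements.

Convex penalties such as the lasso have a substantial bias on large signals [3]. SCAD [9], MCP [21] and the adaptive elastic net [22] were designed to reduce it. The debiased lasso has a coordinatewise bias of order at most $\sigma k\log p/n$, with no condition on signal strength [15]. Another remedy is to select a set $\hat S$ and refit [4]:
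$$\hat\beta(ssls)=\mathop{\rm argmin}_{b:\ b_j=0\text{ for }j\notin\hat S}\|y-Xb\|^2.\tag{2}$$
Yang and Yang [20] call this Separate Selection from Least Squares, and use the adaptive elastic net to select. They emphasize that its bias decays exponentially when the signals are strong. Liu and Yu [18] had proved this for a modified refit after the lasso.

Both papers bound the squared bias by $P(\hat S\ne S)$ times a factor of polynomial order. Suppose that all nonzero coefficients are at least $a$ standard errors from zero. Testing $\beta=0$ against a single coefficient of that size shows that every selector has worst-case error probability at least
$$\Phi(-a/2)=\exp\{-(1/8+o(1))a^2\};$$
see [6] for sharp selection bounds. So this argument cannot certify a uniform bias below $\exp\{-(1/16+o(1))a^2\}$.

Does the selection error really limit the bias, and if not, what does? We have not found this question in the literature. The closest lower bounds concern the variance of estimators whose bias is prescribed [16], or small [7], over all sparse vectors, including those with weak signals. They continue a classical line of work [8], and they give no exponent for the bias at strong signals.

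In this paper we first show that no estimator of moderate risk has a worst-case bias below $\exp\{-(\pi^2/8+o(1))a^2\}$. Over a sufficiently wide range of signal strengths, no estimator has an exponent larger than $1/2$. We then attain both bounds by correcting SSLS. All bounds are nonasymptotic, and no irrepresentable condition is needed.

The methods have several sources. Removing bias by a Neumann series is the idea of the iterated bootstrap [12, 17]. We apply it to resampling given a sufficient statistic, known as co-sufficient sampling [1]. Evaluating such a series by simulation goes back to [10]. The constant $\pi^2/8$ comes from a prediction problem with Gaussian spectrum, for which we use Wiener's factorization [19] and the angle between past and future [14]. The constant $1/2$ comes from a finite-range form of Hardy's uncertainty principle [13]. Related stability estimates for entire functions appear in [2].

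Section 2 gives the conditions and the lower bounds. Section 3 constructs the minimax correction of SSLS. Section 4 gives the algorithm for unknown signal strength, and Section 5 compares the exponents. Proofs are in the Appendix.

## 2 Limits on the Bias

Let the columns $X_j$ have length $\sqrt n$. We replace $(y,X,\beta)$ by $(y/\sigma,X/\sqrt n,\sqrt n\beta/\sigma)$, so that from now on $\sigma=1$ and $\|X_j\|=1$. We assume that $p\ge2$, that $1\le k\le p$, and that any $k$ columns are linearly independent. Unmarked vector norms are Euclidean.

For $|S|\le k$, let $P_S$ be the projection onto $H_S={\rm span}\{X_j:j\in S\}$. Let $\hat\beta_S(y)\in\mathbb R^p$ be the least squares estimator on $S$. For $j\in S$ put
$$d_{S,j}=\|(I-P_{S\setminus j})X_j\|\in(0,1],\qquad \nu_{S,j}=(I-P_{S\setminus j})X_j/d_{S,j}.$$
Then $\nu_{S,j}'y$ is the $z$-statistic of variable $j$ in model $S$. If $\beta$ has support $S$, define
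$$t_j(\beta)=\nu_{S,j}'X\beta=d_{S,j}\beta_j,\qquad t(\beta)=\min_{j\in S}|t_j(\beta)|,$$
with $t(0)=\infty$. Thus $t_j(\beta)$ is $\beta_j$ divided by its oracle standard error. The parameter classes are
$$B_k=\{\beta:\|\beta\|_0\le k\},\qquad B_k(a)=\{\beta\in B_k:t(\beta)\ge a\}.$$

Estimators may be randomized. Write
$${\rm Bias}(\hat\beta,\beta)=\|E_\beta\hat\beta-\beta\|,\qquad {\rm Risk}(\hat\beta)=\sup_{\beta\in B_k}E_\beta\|\hat\beta-\beta\|^2.$$
The minimax bias is
$$M(a,V)=\inf_{\hat\beta:\ {\rm Risk}(\hat\beta)\le V}\ \sup_{\beta\in B_k(a)}{\rm Bias}(\hat\beta,\beta).$$
The risk is bounded on all of $B_k$, so the estimator may not explode when the signal condition fails. The exponent will be the same for every $V$ from a constant multiple of $k\log p$ up to $e^{o(a^2)}$.

For the upper bounds we use one of the following conditions, with $\kappa>0$.

**(C.1)** $\|Xv\|^2\ge\kappa\|v\|^2$ whenever $\|v\|_0\le2k$.

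**(C.2)** $\|Xv\|^2\ge\kappa\|v\|^2$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$ for some $|S|\le k$.

(C.1) is the lower sparse eigenvalue condition, and it suffices for both sharp exponents. (C.2) is the restricted eigenvalue condition of [5], in the form used in [20]. It implies (C.1), and we need it only to select in polynomial time. The lower bounds use neither condition.

### 2.1 Known Signal Strength

**Theorem 1.** *Suppose that $p>n$ or $V\le(p-k)/4$, and let ${\rm Risk}(\hat\beta)\le V$. Then for every $a>0$ and every $q\in\{1,\dots,k\}$,*
$$\sup_{\beta\in B_k(a),\ \|\beta\|_0=q}{\rm Bias}(\hat\beta,\beta)\ \ge\ \exp\Big\{-\frac{\pi^2}{8}\Big(a+\sqrt{8\log(44pV)}\Big)^2\Big\}.$$

The bound holds at each sparsity level separately. Some assumption like the first one is necessary, because full least squares is unbiased when $X$ has rank $p$. The alternative $V\le(p-k)/4$ covers such designs, including the Gaussian sequence model, for estimators that gain substantially from sparsity.

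### 2.2 Unknown Signal Strength

An estimator that is not tuned to $a$ should have a small bias at each $\beta$, in terms of $t(\beta)$. This requirement forces a smaller exponent.

**Theorem 2.** *Under the assumptions of Theorem 1, let $\delta>0$, $a\ge\sqrt{\log(4pV)}$ and $q\in\{1,\dots,k\}$. Then there is a $\beta$ with $\|\beta\|_0=q$ and $a\le t(\beta)\le e^{4\pi/\delta}a$ such that*
$${\rm Bias}(\hat\beta,\beta)>\exp\{-(1+\delta)\,t(\beta)^2/2\}.$$

So uncertainty about the signal strength by a large constant factor already reduces the exponent to nearly $1/2$.

## 3 Corrected SSLS

Let $\hat S(y)$ be a measurable selector with $|\hat S|\le k$, so that $\hat\beta(ssls)=\hat\beta_{\hat S(y)}(y)$.

A *state* is a pair $\omega=(S,u)$ with $|S|\le k$ and $u\in H_S$, that is, a model together with a fitted vector. Given a threshold $\Lambda>0$, call the state *significant* if $|\nu_{S,j}'u|>\Lambda$ for all $j\in S$. With $Z\sim N(0,I_n)$, put
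$$Y_\omega=u+(I-P_S)Z,\qquad \Delta_\omega=\hat\beta_{\hat S(Y_\omega)}(Y_\omega)-\hat\beta_S(u).\tag{3}$$
If $\beta$ has support $S$, then $Y_\omega$ has the law of $y$ given $P_Sy=u$. The vector $\Delta_\omega$ is the difference between SSLS and the oracle estimator, and it vanishes when $\hat S(Y_\omega)=S$.

We require the following of the selector, for some $R>0$ and $0<\eta\le1/16$.

**(C.3)** For every state, $E\|\Delta_\omega\|^2\le R^2$. For every significant state, $P(\hat S(Y_\omega)\ne S)\le\eta$ and $E\|\Delta_\omega\|^2\le\eta R^2$.

Standard selectors satisfy this condition, by standard arguments.

**Theorem 3.** *Let $0<\eta\le1/16$.*

*(i) Under (C.1), let $\lambda^2=16\log(3p/\eta)$, and let $\hat S$ minimize $\|(I-P_T)y\|^2+\lambda^2|T|$ over $|T|\le k$. Then (C.3) holds with $\Lambda=2\lambda/\sqrt\kappa$ and $R^2=3k\lambda^2/\kappa$.*

*(ii) Under (C.2), let $\lambda^2=8\log(2p/\eta^2)$ and $\tau=3\lambda\sqrt k/\kappa$. Let $\tilde\beta$ minimize $\frac12\|y-Xb\|^2+\lambda\|b\|_1$. Let $\hat S$ consist of the indices with $|\tilde\beta_j|>\tau$, keeping the $k$ largest if there are more than $k$. Then (C.3) holds with $\Lambda=2\tau$ and $R=k(7\tau+10n)/\sqrt\kappa$.*

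Ties are broken by any measurable rule. Our main construction applies to every selector that satisfies (C.3).

**Theorem 4.** *Assume (C.1) and (C.3). Let $a\ge1$ and $s=\sqrt{2\log(3ka/\eta)}$, and suppose that $a>\Lambda+s$. Then there is a nonrandomized estimator $\hat\beta$ such that*
$$\|\hat\beta-\hat\beta(ssls)\|\le2R\sqrt\eta\quad\text{for every }y,\qquad {\rm Risk}(\hat\beta)\le(2R+\sqrt{k/\kappa})^2.$$
*For every $\beta\in B_k(a)$, with support $S$, it satisfies*
$${\rm Bias}(\hat\beta,\beta)\le2R\eta\exp\Big\{-\frac{\pi^2}{8}(a-\Lambda-s)^2\Big\},\qquad E_\beta\|\hat\beta-\hat\beta_S(y)\|^2\le10R^2\eta.$$

Together with Theorem 1, this determines the minimax bias.

**Corollary 1.** *Assume (C.1) with $\kappa$ fixed, and let $V\ge C_\kappa k\log p$ for a suitable constant $C_\kappa$. Suppose that $p>n$ or $V\le(p-k)/4$. If $a^2/\log(pV)\to\infty$, then*
$$\log M(a,V)=-\frac{\pi^2}{8}a^2+O\Big(a\sqrt{\log(apV)}\Big)=-\Big(\frac{\pi^2}{8}+o(1)\Big)a^2.$$
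*If also $p\to\infty$, this rate is attained by an estimator whose MSE is $(1+o(1))\,{\rm tr}\{(X_S'X_S)^{-1}\}$, uniformly over nonzero $\beta\in B_k(a)$.*

The result can be translated to the usual condition $\min_{j\in S}|\beta_j|\ge b$ in the original units. We have $\sqrt\kappa\le d_{S,j}\le1$, and $d_{S,j}=1$ when $|S|=1$. Hence, if $\kappa\to1$ and $nb^2/\sigma^2\gg\log(pV)$, the minimax bias over that class is
$$\frac{\sigma}{\sqrt n}\exp\Big\{-(1+o(1))\frac{\pi^2nb^2}{8\sigma^2}\Big\}.$$

A better selector cannot in general replace the correction.

**Proposition 1.** *Suppose that $X_1$ is orthogonal to the other columns. For every $a>0$ and every selector with $P_0(1\in\hat S)\le1/2$,*
$$\sup_{\beta\in B_k(a)}{\rm Bias}(\hat\beta(ssls),\beta)\ge\frac a{50}e^{-a^2/2}.$$

## 4 Computations

The estimator of Theorem 4 depends on $a$, and we do not claim that it is easy to compute. The following algorithm does not use $a$, and it needs only the selector and least squares.

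**Algorithm 1** (SSLS with a recursive correction)

For a state $\omega=(S,u)$, generate a random vector $C(\omega)$ as follows.

1. If $\omega$ is not significant, return $0$.
2. Draw a fresh $Z$. Set $Y=u+(I-P_S)Z$ and $T=\hat S(Y)$. If $T=S$, return $0$.
3. Otherwise, using two recursive calls with fresh randomness, return
$$\hat\beta_T(Y)-\hat\beta_S(u)+C(S,u)-C(T,P_TY).$$

The estimator is $\check\beta=\hat\beta(ssls)-C(\hat S(y),P_{\hat S(y)}y)$.

**Theorem 5.** *Assume (C.1) and (C.3). For every $y$, Algorithm 1 stops almost surely and runs the selector at most $15/7$ times on average. Moreover,*
$$P(\check\beta\ne\hat\beta(ssls)\mid y)\le\eta,\qquad E(\|\check\beta-\hat\beta(ssls)\|^2\mid y)\le5R^2\eta,$$
*and ${\rm Risk}(\check\beta)\le(2R+\sqrt{k/\kappa})^2$. For every $\beta\in B_k(\Lambda)$,*
$${\rm Bias}(\check\beta,\beta)\le kR\exp\{-(t(\beta)-\Lambda)^2/2\}.$$

Take $p>n$, $\eta=p^{-8}$ and $\kappa$ fixed. With the selector of Theorem 3(i), the bias is at most $\exp\{-(1/2-o(1))t(\beta)^2\}$ whenever $t(\beta)^2\gg\log p$. With the thresholded lasso of Theorem 3(ii), the same holds whenever $t(\beta)^2\gg k\log p$. By Theorem 2, the constant $1/2$ is optimal.

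## 5 Comparison

The table lists the constants $c$ in bias bounds of the form $\exp\{-(c+o(1))a^2\}$.

| Method | Exponent $c$ | Source |
|---|---|---|
| SSLS, bounded through $P(\hat S\ne S)$ as in [18, 20] | at most $1/16$ | Section 1 |
| SSLS with any selector that usually rejects null variables | at most $1/2$ on some designs | Proposition 1 |
| Best estimator, signal strength unknown | exactly $1/2$ | Theorems 2 and 5 |
| Best estimator, $a$ known | exactly $\pi^2/8$ | Theorems 1 and 4 |

The lower bounds remain valid for any larger noise class that contains the Gaussian law, such as the finite-variance class of [20]. The upper bounds use Gaussian noise with known variance, and we make no claim beyond that case. This paper is theoretical and reports no simulations.

## Appendix

We use two classical facts from [11].

- If $H$ is bounded and holomorphic in a disc or half-plane, then $\log|H|$ is at most the Poisson integral of its boundary values.
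- If $m\in L^2(0,\infty)$, then $\hat m(\xi)=\int m(x)e^{ix\xi}dx$ belongs to the Hardy space $H^2$ of the upper half-plane. The restrictions of an $H^2$ function to horizontal lines converge in $L^2$ to its boundary function, and their norms are at most the boundary norm.

Let $\mathcal F$ be the class of entire functions with $|f(z)|\le\exp\{({\rm Im}\,z)^2/2\}$. The first lemma reduces both lower bounds to this class.

**Lemma 1.** *Under the assumptions of Theorem 1, $V\ge1$. For all $q\in\{1,\dots,k\}$ and $N>0$, there are $f\in\mathcal F$ and vectors $\beta(x)$ such that $|f'(0)|^2\ge1/(4pV)$ and, for real $x$ with $0<|x|\le N$,*
$$\|\beta(x)\|_0=q,\qquad t(\beta(x))=|x|,\qquad |f(x)|\le{\rm Bias}(\hat\beta,\beta(x)).$$

*Proof.* Fix $T$ with $|T|=q-1$. For $j\notin T$ write $\nu_j=\nu_{T\cup j,j}$ and $d_j=d_{T\cup j,j}$. Let $v_j$ be the vector supported on $T\cup j$ with $Xv_j=\nu_j$. Its $j$th entry is $1/d_j$.

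Choose $\beta^0$ supported on $T$ such that $d_{T\cup j,i}\beta^0_i\ge2N$ for all $i\in T$ and $j\notin T$. For $0<|x|\le N$, the vector $\beta^0+xv_j$ has $t_j=x$, and $|t_i|\ge2N-|x|$ for $i\in T$. It therefore has $q$ nonzero entries, and $t=|x|$.

Fix $j$, and put $W=\nu_j'(y-X\beta^0)$. Let $E_x$ denote expectation under $\beta^0+xv_j$. In this one-parameter model, $W\sim N(x,1)$ is sufficient, and the likelihood ratio against $x=0$ is $e^{xW-x^2/2}$. The minimax MSE for $x$ is $1$, so $V\ge\|v_j\|^2\ge1$.

The statistic $\psi=\hat\beta-\beta^0-Wv_j$ therefore satisfies $E_x\|\psi\|^2\le(\sqrt V+\|v_j\|)^2\le4V$ for all real $x$. The function
$$h_j(z)=E_0[\psi e^{zW-z^2/2}]$$
is entire, and $h_j(x)$ is the bias vector at $\beta^0+xv_j$. For real $x$ and $r$,
$$\|h_j(x+ir)\|=e^{r^2/2}\big\|E_x[\psi e^{ir(W-x)}]\big\|\le2\sqrt V e^{r^2/2}.\tag{4}$$

Next let $D=E_{\beta^0}[(\hat\beta-\beta^0)(y-X\beta^0)']$. Then $h_j'(0)=D\nu_j-v_j$, and Bessel's inequality gives $\|D\|_F^2\le V$. Put $m=p-q+1$. Let $A$ be the $m\times m$ submatrix of $D(I-P_T)X$ with rows and columns outside $T$. The $j$th column of $A-I$ is $d_jh_j'(0)$ restricted to $T^c$.

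If $p>n$, then ${\rm rank}\,A\le n-q+1<m$, so $\|A-I\|_F\ge1$. If $V\le(p-k)/4$, then $|{\rm tr}\,A|\le\sqrt{Vm}\le m/2$, so $\|A-I\|_F^2\ge m/4\ge V\ge1$. In both cases $\|h_j'(0)\|^2\ge1/p$ for some $j$.

For this $j$, take $\beta(x)=\beta^0+xv_j$. Let $f$ be the component of $h_j/(2\sqrt V)$ in the direction of $h_j'(0)$. By (4), $f\in\mathcal F$, and the other claims follow. ∎

**Lemma 2.** *Let $f\in\mathcal F$ and $0<s\le w$. If $|f(x)|\le e^{-w^2/2}$ for all $x\ge2w/\pi-s$, then $|f(x)|\le e^{-s^2/8}$ for all $x\ge0$.*

*Proof.* For ${\rm Re}\,\zeta>0$ define
$$g(\zeta)=\frac{2w}\pi+\frac i\pi\int_{-w}^w\frac{r\,dr}{\zeta-ir}=\frac{2w}\pi-\frac2\pi\int_0^w\frac{r^2\,dr}{\zeta^2+r^2}.$$
By the first formula, ${\rm Im}\,g$ is the Poisson integral of $r1_{\{|r|<w\}}$. Hence $|{\rm Im}\,g|\le w$, and ${\rm Im}\,g$ has boundary value $r$ at $ir$ when $|r|<w$. By the second formula, $g(ir)$ is real and at least $2w/\pi$ when $|r|>w$. Also $g(s)=(2s/\pi)\arctan(w/s)\in(0,s)$.

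Fix $x\ge0$. The function $H(\zeta)=f(x-g(s)+g(\zeta))$ is bounded and holomorphic, and $H(s)=f(x)$. Its boundary modulus at $ir$ is at most $e^{r^2/2}$ for $|r|<w$, and at most $e^{-w^2/2}$ for $|r|>w$. Therefore
$$\begin{aligned}\log|f(x)|&\le\frac s\pi\int_0^w\frac{r^2\,dr}{s^2+r^2}-\frac s\pi\int_w^\infty\frac{w^2\,dr}{s^2+r^2}\\&=\frac1\pi\Big(sw-s^2\arctan\frac ws-w^2\arctan\frac sw\Big)\le\frac{s^3}{3\pi w}-\frac{s^2}4\le-\frac{s^2}8.\end{aligned}$$
Here we used $\arctan r\ge r-r^3/3$ and $\arctan(w/s)\ge\pi/4$. ∎

**Lemma 3.** *Let $f\in\mathcal F$, $a\ge1$, $\delta>0$ and $K=e^{4\pi/\delta}$. If $|f(x)|\le e^{-(1+\delta)x^2/2}$ for real $x$ with $a\le|x|\le Ka$, then $|f'(0)|\le e^{-a^2}$.*

*Proof.* Put $F(v)=\{f(z)-f(-z)\}/(2z)$, where $z=Ka\sqrt v$. This is an entire function of $v$, and $F(0)=f'(0)$.

Let $\rho=K^2+K^{-2}$. The equation
$$v+v^{-1}=\frac\rho2(\zeta+\zeta^{-1}),\qquad|v|<1,$$
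defines a holomorphic function $v(\zeta)$ on the unit disc, with $v(0)=0$. Its boundary values satisfy $v+v^{-1}=\rho\cos\theta$ at $\zeta=e^{i\theta}$. There are three cases, and $|z|\ge a\ge1$ in each.

- If $\rho\cos\theta\ge2$, then $v=r(\theta)\in[K^{-2},1]$ and $z$ is real. So $\log|F|\le-(1+\delta)K^2a^2r(\theta)/2$.
- At the opposite point $\theta+\pi$, we have $v=-r(\theta)$. So $\log|F|\le K^2a^2r(\theta)/2$.
- If $|\rho\cos\theta|<2$, then $|v|=1$ and $\log|F|\le K^2a^2/2$. These arcs have normalized length $(2/\pi)\arcsin(2/\rho)\le2/K^2$.

Since $r(\theta)\ge1/(\rho\cos\theta)$,
$$\frac1{2\pi}\int_{\rho\cos\theta\ge2}r(\theta)\,d\theta\ge\frac{{\rm arcosh}(\rho/2)}{\pi\rho}=\frac{2\log K}{\pi\rho}\ge\frac{\log K}{\pi K^2}.$$
Averaging over the circle gives $\log|F(0)|\le a^2-\delta a^2\log K/(2\pi)=-a^2$. ∎

The next lemma shows that the distance $2w/\pi$ in Lemma 2 is sharp, even when smallness is required on both sides. Let $\phi$ be the standard normal density.

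**Lemma 4.** *Let $w>0$, $s\ge1$ and $b=2w/\pi+s$. There is a real $\ell\in L^2(\mathbb R)$ such that*
$$\int_{\mathbb R}\ell^2+e^{w^2}\int_{|x|\ge b}(\phi-\ell*\phi)^2\le2(w+1)e^{-s^2}.$$

*Proof.* Consider the real $L^2$ functions that vanish on $(-b,b)$, with the equivalent inner product
$$[m,\tilde m]=\langle m*\phi,\tilde m*\phi\rangle+e^{-w^2}\langle m,\tilde m\rangle.$$
It suffices to prove that on this space
$$\langle m,\phi\rangle^2\le2(w+1)e^{-s^2}[m,m].\tag{5}$$
Indeed, the Riesz theorem then gives $m_0$ with $\langle m,\phi\rangle=[m,m_0]$ for all $m$, and $[m_0,m_0]\le2(w+1)e^{-s^2}$. For $\ell=m_0*\phi$ we get $\phi-\ell*\phi=e^{-w^2}m_0$ on $\{|x|\ge b\}$. So the left side in the lemma equals $[m_0,m_0]$.

*Step 1: factorization.* Let $h(\xi)=\min(\xi^2,w^2)/2$. For ${\rm Im}\,\zeta>0$ put
$$G(\zeta)=\exp\Big\{-\frac{w^2}2+\frac1{2\pi i}\int_{-w}^w\frac{w^2-r^2}{r-\zeta}dr\Big\},\qquad J(\zeta)=\frac{e^{ib\zeta-\zeta^2/2}}{G(\zeta)}.$$
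Then $-\log|G|$ is the Poisson integral of $h$. In particular $e^{-w^2/2}\le|G|\le1$, and $|G|=e^{-h}$ on the real line.

The function $h(\xi)-\xi^2/2$ is concave, and $0\le h\le w^2/2$. Thus
$$h(\xi+r)+h(\xi-r)-2h(\xi)\le\min(r^2,w^2).$$
It follows that
$$-\log|G(\xi+is)|\le h(\xi)+\frac s\pi\int_0^\infty\frac{\min(r^2,w^2)}{r^2}dr=h(\xi)+\frac{2ws}\pi.$$
By the choice of $b$,
$$|J(\xi+is)|^2\le e^{-s^2-(\xi^2-w^2)_+},\qquad\int|J(\xi+is)|^2d\xi\le(2w+\sqrt\pi)e^{-s^2}.\tag{6}$$

*Step 2: the two half-lines.* Write $m(x)=m_1(x)+m_2(-x)$, where $m_1$ and $m_2$ are supported on $[b,\infty)$. The functions $U_j(\xi)=e^{-ib\xi}\hat m_j(\xi)G(\xi)$ belong to $H^2$. Put $N_j^2=(2\pi)^{-1}\int|U_j|^2$. Since $|G(\xi)|^2\le e^{-\xi^2}+e^{-w^2}$, Plancherel's formula gives $N_j^2\le[m_j,m_j]$. Because the two parts of $m$ have disjoint supports, it also gives
$$\langle m,\phi\rangle=\frac1{2\pi}\int(U_1+U_2)J,\qquad[m,m]=[m_1,m_1]+[m_2,m_2]+\frac1\pi\int U_1U_2J^2.$$

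The function $J$ has Gaussian decay, uniformly in every horizontal strip of finite height. By Cauchy's theorem, both integrals may be moved to the line ${\rm Im}\,\zeta=s$. Then (6) and the Cauchy–Schwarz inequality yield
$$\langle m,\phi\rangle^2\le(N_1+N_2)^2\,\frac{2w+\sqrt\pi}{2\pi}\,e^{-s^2},$$
$$[m,m]\ge N_1^2+N_2^2-2e^{-s^2}N_1N_2\ge\tfrac14(N_1+N_2)^2.$$
Since $(4w+2\sqrt\pi)/\pi\le2(w+1)$, this proves (5). ∎

**Proof of Theorem 1.** Let $s=\sqrt{8\log(44pV)}$ and $w=\pi(a+s)/2$. Suppose that the supremum is at most $e^{-w^2/2}$.

Apply Lemma 1 with $N\to\infty$. By Montel's theorem, a subsequence of the resulting functions converges locally uniformly to some $f\in\mathcal F$. This limit satisfies $|f'(0)|^2\ge1/(4pV)$, and $|f|\le e^{-w^2/2}$ on $[a,\infty)$. Lemma 2 gives $|f|\le\gamma:=1/(44pV)$ on $[0,\infty)$.

Cauchy's estimate on circles of radius $\sqrt2$ gives $|f''|\le e$ on $\mathbb R$. By Taylor's formula, $|f'(0)|\le2\gamma/x+ex/2$ for every $x>0$. Minimizing over $x$ gives $|f'(0)|^2\le4e\gamma<1/(4pV)$, a contradiction. ∎

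**Proof of Theorem 2.** Apply Lemma 1 with $N=e^{4\pi/\delta}a$. If no such $\beta$ existed, Lemma 3 would give $(4pV)^{-1/2}\le e^{-a^2}\le(4pV)^{-1}$, which is false. ∎

**Proof of Theorem 3.** Fix $\omega=(S,u)$. Write $Y=Y_\omega$ and $\beta=\hat\beta_S(u)$. If $\omega$ is significant, then $|\beta_j|>\Lambda$ for $j\in S$, because $d_{S,j}\le1$.

(i) Put $\xi_T=(P_{S\cup T}-P_S)Z$ and
$$\Gamma=\max_{|T|\le k}\big\{2\|\xi_T\|^2-\tfrac12\lambda^2|T\setminus S|\big\}\ge0.$$
The vector $\xi_T$ depends on $T$ only through $T\setminus S$, and it is standard normal in a space of dimension at most $|T\setminus S|$. Since $Ee^{\chi_r^2/4}=2^{r/2}$, for $x\ge0$ we have
$$P(\Gamma>x)\le e^{-x/8}\sum_{r\ge1}(\sqrt2\,pe^{-\lambda^2/16})^r\le\eta e^{-x/8}.$$
In particular $E\Gamma\le8\eta$.

Let $T=\hat S(Y)$. Comparing the criterion at $T$ and at $S$ gives
$$\|(I-P_T)(u+\xi_T)\|^2+\lambda^2|T\setminus S|\le\|\xi_T\|^2+\lambda^2|S\setminus T|.$$
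The first term is at least $\frac12\|(I-P_T)u\|^2-\|\xi_T\|^2$. Hence
$$\tfrac12\|(I-P_T)u\|^2+\tfrac12\lambda^2|T\setminus S|\le\Gamma+\lambda^2|S\setminus T|.\tag{7}$$
Now $X\Delta_\omega=P_T\xi_T-(I-P_T)u$, and the two terms are orthogonal. By (C.1), the definition of $\Gamma$ and (7),
$$\kappa\|\Delta_\omega\|^2\le\tfrac52\Gamma+\tfrac94k\lambda^2.$$
Since $\lambda^2>60$, this gives $E\|\Delta_\omega\|^2\le R^2$.

If $\omega$ is significant, then $\|(I-P_T)u\|^2\ge\kappa\|\beta_{S\setminus T}\|^2\ge4\lambda^2|S\setminus T|$. By (7), $T\ne S$ forces $\Gamma>0$, which has probability at most $\eta$. Therefore $\kappa E\|\Delta_\omega\|^2\le\eta(20+9k\lambda^2/4)\le\kappa\eta R^2$.

(ii) Put $\xi=(I-P_S)Z$ and $v=\tilde\beta(Y)-\beta$. The definition of the lasso gives
$$\tfrac12\|Xv\|^2\le\xi'Xv+\lambda\|v_S\|_1-\lambda\|v_{S^c}\|_1.\tag{8}$$
With probability at least $1-\eta^2$, we have $\|X'\xi\|_\infty\le\lambda/2$. On this event, (8) gives $\|v_{S^c}\|_1\le3\|v_S\|_1$, and then $\kappa\|v\|^2\le3\lambda\sqrt k\|v\|$. Thus $\|v\|\le\tau$, and $\hat S(Y)=S$ if $\omega$ is significant.

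For every $\xi$, (8) implies
$$\tfrac14\|Xv\|^2+\lambda\|v_{S^c}\|_1\le\|\xi\|^2+\lambda\|v_S\|_1.$$
If $\lambda\|v_S\|_1\le\|\xi\|^2$, then $\|v\|_1\le3\|\xi\|^2/\lambda\le\|\xi\|^2$. Otherwise (C.2) applies and gives $\|v\|\le8\lambda\sqrt k/\kappa$. In both cases $\|v\|\le\|\xi\|^2+3\tau$.

If $j\in S\setminus\hat S$, then either $|\tilde\beta_j|\le\tau$, or $|\tilde\beta_j|\le|\tilde\beta_i|$ for some $i\notin S$. Hence $|\beta_j|\le\tau+2\|v\|$. Consequently
$$\sqrt\kappa\|\Delta_\omega\|\le\|\xi\|+\|\beta_{S\setminus\hat S}\|_1\le\|Z\|+k(7\tau+2\|Z\|^2).$$
Since $(E\|Z\|^8)^{1/4}\le4n$, we obtain $E\|\Delta_\omega\|^4\le R^4$. Both moment bounds in (C.3) follow from the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 4.** Let $\Omega_1$ be the set of significant states and $\Omega_0$ its complement. For a bounded measurable $\mathbb R^p$-valued function $c$ on states, write $\|c\|_\infty=\sup_\omega\|c(\omega)\|$. Define
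$$Qc(\omega)=E\,c\big(\hat S(Y_\omega),P_{\hat S(Y_\omega)}Y_\omega\big),\qquad\mu(\omega)=E\Delta_\omega.$$
If $\hat S(Y_\omega)=S$, the state inside the first expectation is exactly $\omega$. So (C.3) gives
$$\|Qc\|_\infty\le\|c\|_\infty,\qquad\|c(\omega)-Qc(\omega)\|\le2\eta\|c\|_\infty\quad(\omega\in\Omega_1).\tag{9}$$
Also $\|\mu\|\le R$ everywhere, and $\|\mu\|\le R\sqrt\eta$ on $\Omega_1$.

We look for an estimator of the form $\hat\beta=\hat\beta(ssls)-c(\hat S,P_{\hat S}y)$. Let $\beta$ have support $S$. Conditioning on $P_Sy$ and using $E_\beta\hat\beta_S(y)=\beta$, we get
$$E_\beta\hat\beta-\beta=E_\beta[(\mu-Qc)(S,P_Sy)].\tag{10}$$
For $t(\beta)\ge\Lambda$, the normal tail bound gives
$$P_\beta\big((S,P_Sy)\in\Omega_0\big)\le\tfrac k2e^{-(t(\beta)-\Lambda)^2/2}.\tag{11}$$
We shall choose $c$ so that the conditional bias $\mu-Qc$ on $\Omega_1$ almost cancels, in (10), the conditional bias on $\Omega_0$.

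*Step 1: the cancelling operator.* Apply Lemma 4 with $w=\pi(a-\Lambda-s)/2$, so that $b=a-\Lambda$. Put $\gamma^2=2(w+1)e^{-s^2}$. Since $w+1\le2a$ and $\Lambda\le a$,
$$k\sqrt{2\Lambda}\,\gamma\le3kae^{-s^2/2}=\eta.\tag{12}$$

Let $g$ be a bounded measurable function that vanishes on $\Omega_1$. Write $g(S,u)=\sum_{j\in S}g_j(S,u)$. Here $g_j=g$ if $j$ is the smallest index in $S$ with $|\nu_{S,j}'u|\le\Lambda$, and $g_j=0$ otherwise. Define the linear operator
$$Lg(S,u)=\sum_{j\in S}\int\ell(r)\,g_j(S,u-r\nu_{S,j})\,dr.$$
Each integrand vanishes outside an interval of length $2\Lambda$. By the Cauchy–Schwarz inequality and (12),
$$\|Lg\|_\infty\le\eta\|g\|_\infty.\tag{13}$$

Now let $\beta\in B_k(a)$ have support $S$, and fix $j\in S$. Write $P_Sy=U+W\nu_{S,j}$, where $U\perp\nu_{S,j}$ and $W\sim N(t_j(\beta),1)$ is independent of $U$. Given $U$, the $j$th term of $(g-Lg)(S,P_Sy)$ has expectation
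$$\int_{-\Lambda}^{\Lambda}g_j(S,U+r\nu_{S,j})\,(\phi-\ell*\phi)(t_j(\beta)-r)\,dr.$$
In this integral $|t_j(\beta)-r|\ge b$. By Lemma 4, its norm is at most $\|g\|_\infty\sqrt{2\Lambda}\,\gamma e^{-w^2/2}$. Summing over $j$ gives
$$\|E_\beta(g-Lg)(S,P_Sy)\|\le\eta e^{-w^2/2}\|g\|_\infty.\tag{14}$$
No independence between different $z$-statistics was used.

*Step 2: the correction.* We find $c$ supported on $\Omega_1$ and $g$ supported on $\Omega_0$ such that
$$\mu-Qc=g-Lg.\tag{15}$$
Every bounded measurable function $F$ on states splits uniquely as $F=c+g$ with these supports. Give such functions the complete norm
$$\|F\|_*=\max\{\|c\|_\infty/\sqrt\eta,\ \|g\|_\infty\}.$$
Equation (15) reads $F=\mu+AF$, where $AF=c-Qc+Lg$.

Let $\|F\|_*\le1$. By (9) and (13), $\|AF\|\le2\eta^{3/2}+\eta\le\sqrt\eta/2$ on $\Omega_1$, and $\|AF\|\le\sqrt\eta+\eta\le1/2$ on $\Omega_0$. So $A$ has operator norm at most $1/2$. Since $\|\mu\|_*\le R$, the series $F=\sum_{m\ge0}A^m\mu$ solves (15), with
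$$\|c\|_\infty\le2R\sqrt\eta,\qquad\|g\|_\infty\le2R.$$

*Step 3: conclusion.* The bound on $c$ is the first claim. The bias bound follows from (10), (14) and (15).

For $\beta\in B_k$ with support $S$, (C.3) gives $E_\beta\|\hat\beta(ssls)-\hat\beta_S(y)\|^2\le R^2$, and (C.1) gives $E_\beta\|\hat\beta_S(y)-\beta\|^2\le k/\kappa$. The triangle inequality in $L^2$ gives the risk bound.

For $\beta\in B_k(a)$, the probability in (11) is at most $\eta/6$. Hence $E_\beta\|\hat\beta(ssls)-\hat\beta_S(y)\|^2\le7R^2\eta/6$. The last claim follows because $(2+\sqrt{7/6})^2<10$. ∎

**Proof of Corollary 1.** Theorem 1 gives the lower bound. For the upper bound, use Theorem 3(i) with $\eta=p^{-4}$. Then $R^2=O(k\log p)$, $R\eta=O(1)$ and $\Lambda+s=O(\sqrt{\log(ap)})=o(a)$. Theorem 4 applies, and its estimator has risk at most $C_\kappa k\log p$.

Finally, $R^2\eta\to0$ as $p\to\infty$, while the oracle MSE ${\rm tr}\{(X_S'X_S)^{-1}\}$ is at least $1$ for $S\ne\emptyset$. This proves the claim about the MSE. ∎

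**Proof of Proposition 1.** Put $W=X_1'y$. The first coordinate of SSLS is $W1_{\{1\in\hat S\}}$. At $\beta=(x,0,\dots,0)'$ its bias is
$$h(x)=-e^{-x^2/2}E_0[We^{xW}1_{\{1\notin\hat S\}}].$$
Since $W\sinh(aW)\ge aW^2$,
$$h(-a)-h(a)\ge2ae^{-a^2/2}E_0[W^2 1_{\{1\notin\hat S\}}].$$
As $P_0(|W|\le0.3)<1/4$, the last expectation is at least $0.09/4>1/50$. ∎

**Proof of Theorem 5.** Each call of $C$ makes two further calls with conditional probability at most $\eta$, and otherwise makes none. The expected number of calls is therefore at most $\sum_{m\ge0}(2\eta)^m\le8/7$. Including the run on $y$, the selector runs at most $15/7$ times on average. Also $P(C(\omega)\ne0)\le\eta$.

Truncate the recursion by returning $0$ at depth $m$. Let $v_m$ be the supremum over $\omega$ of the second moment of the truncated output. Then $v_0=0$, and (C.3) gives
$$v_{m+1}\le3\eta R^2+6\eta v_m.$$
Hence $v_m\le5\eta R^2$ for all $m$. The recursion is almost surely finite, so Fatou's lemma gives $E\|C(\omega)\|^2\le5\eta R^2\le R^2$. The risk bound now follows as in the proof of Theorem 4.

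Put $c(\omega)=EC(\omega)$, so that $\|c\|_\infty\le R$. The new state $(T,P_TY)$ equals $\omega$ when $T=S$. Taking expectations in the recursion therefore gives
$$c(\omega)=\mu(\omega)+c(\omega)-Qc(\omega)\qquad(\omega\in\Omega_1).$$
Thus $\mu-Qc$ vanishes on $\Omega_1$. On $\Omega_0$ its norm is at most $2R$. The bias bound follows from (10) and (11). ∎
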